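# Stochastic linearized generalized ADMM without the rank condition: Convergence, wandering and selection of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic linearized generalized alternating direction method of multipliers (SLG-ADMM) of Hu, Guo and Han has convergent ergodic iterates when the sampled function is strongly convex and the matrix $B$ of the second block has full column rank. With exact gradients, a positive definite proximal term makes the rank condition unnecessary. We ask whether the same is true with noise. It is true if the second block is polyhedral, and false in general: on a smooth convex problem with bounded noise, the ergodic iterates can be almost surely dense in a solution set of any prescribed compact convex shape. If the proximal weight $g_k$ of the second block is allowed to grow slowly, then the iterates converge on every problem if and only if $\sum_k 1/(kg_k)<\infty$. On a class of smooth problems we find a second threshold. For $g_k=o(\ln\ln k)$, the iterates converge exactly when one solution is flattest in all directions at once. Between the two thresholds, isotropic noise drives them to the solutions that minimize a log-determinant, from every starting point.

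**Keywords:** Alternating direction method of multipliers; stochastic approximation; almost sure convergence; nonunique solutions; implicit bias; convex optimization

## 1. Introduction

This paper concerns the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}$$

Here $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$, the sets $\mathcal X$ and $\mathcal Y$ are closed and convex, and $\theta_2$ is closed, proper and convex. The function $\theta_1$ is smooth and strongly convex, and it is accessed only through an unbiased stochastic gradient $G(x,\xi)$. The optimal $x^*$ is unique, but the set $Y^*$ of optimal $y$ need not be a point. This can happen when $B$ has more columns than rows, as with redundant dictionaries, or when a regularizer is written with auxiliary variables.

The alternating direction method of multipliers (ADMM) goes back to Glowinski and Marroco (1975) and Gabay and Mercier (1976), and its generalized form to Eckstein and Bertsekas (1992). With exact gradients and positive definite proximal terms, its iterates converge whatever the rank of $B$; see, e.g., Eckstein (1994). For stochastic ADMM, most results bound the objective error and the constraint violation (Ouyang *et al.*, 2013; Azadi and Sra, 2014; Gao *et al.*, 2018). Hu *et al.* (2024) introduced SLG-ADMM and also proved that its ergodic iterates converge in mean, provided that $B$ has full column rank. They note that strong convexity of $\theta_2$ would serve instead. The same alternative appears in Bai *et al.* (2022), and Deng *et al.* (2026) prove convergence of the iterates for the constraint $x=y$. Each of these hypotheses makes the solution unique. Convergence to one of many solutions is known for related splitting methods when the gradient errors are summable (Combettes and Pesquet, 2016), or when all blocks share one vanishing step size (Bianchi *et al.*, 2021). Neither setting covers SLG-ADMM, whose noise persists and whose noise-free blocks keep a constant step size.

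We therefore ask: *what do the iterates of SLG-ADMM do when the rank condition is dropped?* We keep the step size of Hu *et al.* (2024) for $x$, and let $1/g_k$ be the step size for $y$, with $g_k$ constant or slowly increasing. The answers are as follows.

1. If $\sum_k1/(kg_k)<\infty$, the iterates converge almost surely on every problem. If the series diverges, they escape to infinity on one fixed problem in three variables (Theorems 5 and 10).
2. For constant $g_k$, they converge whenever $\theta_2$ and $\mathcal Y$ are polyhedral (Theorem 6).
3. For $g_k=o(\ln\ln k)$, and in particular for constant $g_k$, a zero–one law holds on a class of smooth problems. The iterates converge if some solution has the least reduced Hessian in the semidefinite order. Otherwise even their averages diverge, and they can be dense in $Y^*$ (Theorem 12 and Corollary 14).
4. Between the two thresholds, isotropic noise selects the solution (Theorem 13).

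It is known that noise transverse to a set of minimizers creates a drift along that set. For stochastic gradient descent this was shown by Blanc *et al.* (2020) and, building on Katzenberger (1991), by Li *et al.* (2022), who obtain a log-determinant potential in a small step size limit. There the drift per iteration is of the order of the squared step size, so it is summable for steps of order $1/k$. In SLG-ADMM it is of the order of the *product* of the two primal step sizes, and it need not be summable. The divergence found here also differs from examples such as that of Kong (2026), where the noise acts along the solution set. In our examples no noise enters the block that fails to converge.

Section 2 recalls the method and prepares two tools. Section 3 proves the results on convergence, divergence and selection, in that order. Section 4 concludes.

**Notation 1.** *We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_G^2=x^TGx$, $\Delta x^k=x^{k+1}-x^k$ and $\bar x_k=k^{-1}\sum_{t=1}^kx^t$, and similarly for other sequences. The projection onto a closed convex set $P$ is $\Pi_P$. The letters $c,C$ denote positive deterministic constants that may change between occurrences. For random sequences, $O(\cdot)$ and $o(\cdot)$ hold almost surely (a.s.), with constants that may depend on the sample path. Finally, $\tilde O(a_k)$ means $O(a_k(\ln k)^C)$ for some $C$.*

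## 2. Stochastic Linearized Generalized ADMM

We begin with the iteration of Hu *et al.* (2024). The samples $\xi^k$ are independent copies of $\xi$, and $\mathcal F_k$ is generated by $\xi^0,\dots,\xi^{k-1}$.

> **Algorithm 1: SLG-ADMM**
>
> Choose $x^0\in\mathcal X$, $y^0\in\mathcal Y$, $\lambda^0\in\mathbb R^n$, $\alpha\in(0,2)$ and $\beta>0$. For $k=0,1,\dots$, compute
>
> $x^{k+1}=\arg\min_{x\in\mathcal X}\left\{x^T\big(G(x^k,\xi^k)-A^T\lambda^k\big)+\frac\beta2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|^2_{G_{1,k}}\right\}$,
>
> $r^k=Ax^{k+1}+By^k-b$,
>
> $y^{k+1}=\arg\min_{y\in\mathcal Y}\left\{\theta_2(y)-y^TB^T\lambda^k+\frac\beta2\|\alpha r^k+B(y-y^k)\|^2+\frac12\|y-y^k\|^2_{G_{2,k}}\right\}$,
>
> $\lambda^{k+1}=\lambda^k-\alpha\beta r^k-\beta B\Delta y^k$.

The following hypotheses are in force throughout.

**Assumption A.**

(i) The Lagrangian $\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)$ has a saddle point $(x^*,y^*,\lambda^*)$ on $\mathcal X\times\mathcal Y\times\mathbb R^n$.

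(ii) On $\mathcal X$, the function $\theta_1$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

(iii) For $x\in\mathcal X$, $\mathbb E[G(x,\xi)]=\nabla\theta_1(x)$ and $\mathbb E\|G(x,\xi)-\nabla\theta_1(x)\|^2\le\sigma^2$.

We fix $\lambda^*$. Every $y^*\in Y^*$ then gives a saddle point, and $By^*$ is the same for all of them. The proximal matrices are those that linearize both subproblems:

$$G_{1,k}=\tau_kI-\beta A^TA,\qquad \tau_k=\mu(k+1)+M,\qquad G_{2,k}=g_kI-\beta B^TB,$$

where $M\ge L+\beta\|A\|^2$. The sequence $\{g_k\}$ is deterministic and nondecreasing, and

$$g_0>\beta\|B\|^2,\qquad g_{k+1}-g_k\le \frac{Cg_k}{k\ln k}\quad(k\ge2). \tag{2}$$

Condition (2) allows constants, as in Hu *et al.* (2024), and growth like $(\ln k)^a(\ln\ln k)^{a'}$ with $a,a'\ge0$. It implies $g_k=\tilde O(1)$ and $g_{k+1}-g_k=\tilde O(1/k)$.

Let $\delta^k=G(x^k,\xi^k)-\nabla\theta_1(x^k)$, and let $f$ be the sum of $\theta_2$ and the indicator function of $\mathcal Y$. The optimality conditions of the subproblems are

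$$\big\langle A^T(\lambda^k-\beta r^k)-\nabla\theta_1(x^k)-\delta^k-G_{1,k}\Delta x^k,\ x^{k+1}-x\big\rangle\ge0\quad\forall x\in\mathcal X, \tag{3}$$

$$s^{k+1}:=B^T\lambda^{k+1}-G_{2,k}\Delta y^k\in\partial f(y^{k+1}). \tag{4}$$

For $v=(y,\lambda)$ we use the norm of Fang *et al.* (2015) and Hu *et al.* (2024), which can be written in two ways:

$$\begin{aligned}\|v\|_k^2&=\|y\|^2_{G_{2,k}}+\tfrac1{\alpha\beta}\|\lambda+\beta By\|^2-2\lambda^TBy\\&=\|y\|^2_{G_{2,k}}+\tfrac1{\alpha\beta}\|\lambda+(1-\alpha)\beta By\|^2+(2-\alpha)\beta\|By\|^2.\end{aligned} \tag{5}$$

By the second form, $\|v\|_k^2$ lies between two constant multiples of $g_k\|y\|^2+\|\lambda\|^2$.

We use the following case of the theorem of Robbins and Siegmund (1971).

**Proposition 2.** *Let $a_k\ge0$ be $\mathcal F_k$-measurable and $b_k\ge0$ be $\mathcal F_{k+1}$-measurable. Suppose that $\mathbb E[a_{k+1}+b_k\mid\mathcal F_k]\le a_k+c_k$ for a summable deterministic sequence $c_k\ge0$. Then a.s. $a_k$ converges and $\sum_kb_k<\infty$.*

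We also use two standard facts (Williams, 1991, Chapter 12). A square-integrable martingale converges a.s. on the event that the conditional variances of its increments have a finite sum. Adapted events occur infinitely often, a.s. on the event that their one-step conditional probabilities have an infinite sum (Lévy's Borel–Cantelli lemma).

The next identity isolates the algebra of the usual contraction proof. We shall apply it with three different reference points.

**Lemma 3.** *Let $v=(y,\lambda)$, $v^+=(y^+,\lambda^+)$ and $r$ satisfy $\lambda^+=\lambda-\alpha\beta r-\beta B(y^+-y)$. Put $a=r-By$ and $s=B^T\lambda^+-G_{2,k}(y^+-y)$. Then*

$$\|v^+\|_k^2+(2-\alpha)\beta\|r\|^2+\|y^+-y\|^2_{G_{2,k}}=\|v\|_k^2-2\langle\lambda-\beta r,a\rangle-2\langle s,y^+\rangle .$$

*Proof.* We have $\lambda^++\beta By^+=\lambda+\beta By-\alpha\beta r$. Hence the first form in (5) gives

$$\|v^+\|_k^2-\|v\|_k^2=-2\langle\lambda+\beta By,r\rangle+\alpha\beta\|r\|^2+2\lambda^TBy-2\langle s,y^+\rangle-\|y^+-y\|^2_{G_{2,k}}.$$

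Now substitute $By=r-a$. □

## 3. Theoretical Analysis of the Iterates

Subsection 3.1 gives two convergence theorems that need no rank condition. Subsection 3.2 shows how convergence fails without their hypotheses. Subsection 3.3 treats the range in which the noise selects a solution.

### 3.1 Almost sure convergence

Put $v^k=(y^k,\lambda^k)$, $\gamma_k=g_k-\beta\|B\|^2$ and $\omega_k=1-\gamma_k/\gamma_{k+1}$. Let $\theta^*$ be the optimal value, and let

$$D(x,y)=\theta_1(x)+\theta_2(y)-\theta^*-\langle\lambda^*,Ax+By-b\rangle,$$

which is nonnegative on $\mathcal X\times\mathcal Y$. For $y^*\in Y^*$ and $v^*=(y^*,\lambda^*)$, define

$$\begin{aligned}V_k(y^*)&=\|x^k-x^*\|^2_{G_{1,k}-\mu I}+\|v^k-v^*\|_k^2,\\ U_k(y^*)&=V_k(y^*)-\gamma_k\|y^k-y^*\|^2,\\ R_k&=2D(x^{k+1},y^{k+1})+(2-\alpha)\beta\|r^k\|^2+\|\Delta y^k\|^2_{G_{2,k}}+\tfrac{\mu(k+1)}2\|\Delta x^k\|^2 .\end{aligned}$$

The expression for $U_k$ does not involve $g_k$, and $U_k\ge\mu(k+1)\|x^k-x^*\|^2$.

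**Lemma 4.** *For every $y^*\in Y^*$,*

$$\mathbb E\left[\frac{V_{k+1}}{\gamma_{k+1}}+\frac{\omega_kU_{k+1}+R_k}{\gamma_k}\,\Big|\,\mathcal F_k\right]\le\frac{V_k}{\gamma_k}+\frac{2\sigma^2}{\mu(k+1)\gamma_k}. \tag{6}$$

*Consequently,*

$$x^k-x^*=\tilde O(k^{-1/2}),\qquad v^k=\tilde O(1),\qquad \sum_{t\le k}R_t=\tilde O(1). \tag{7}$$

*Proof.* Apply Lemma 3 to $v^k-v^*$, $v^{k+1}-v^*$ and $r^k$. Then $a=A(x^{k+1}-x^*)$ and $s=s^{k+1}-B^T\lambda^*$. We bound the two inner products by means of (3) at $x=x^*$ and the inequalities

$$\begin{aligned}\langle\nabla\theta_1(x^k),x^{k+1}-x^*\rangle&\ge\theta_1(x^{k+1})-\theta_1(x^*)-\tfrac L2\|\Delta x^k\|^2+\tfrac\mu2\|x^k-x^*\|^2,\\ \langle s^{k+1},y^{k+1}-y^*\rangle&\ge\theta_2(y^{k+1})-\theta_2(y^*).\end{aligned}$$

Since $G_{1,k}=G_{1,k+1}-\mu I$ and $G_{1,k}-LI\succeq\mu(k+1)I$, the result is

$$\gamma_k\|y^{k+1}-y^*\|^2+U_{k+1}+R_k\le V_k-2\langle\delta^k,x^k-x^*\rangle-2\langle\delta^k,\Delta x^k\rangle-\tfrac{\mu(k+1)}2\|\Delta x^k\|^2 .$$

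The last two terms sum to at most $2\|\delta^k\|^2/(\mu(k+1))$. Dividing by $\gamma_k$ and taking conditional expectations gives (6).

Now divide (6) by $\ln^2(k+2)$. By Proposition 2, $V_k/(\gamma_k\ln^2(k+2))$ is bounded and $\sum_kR_k/(\gamma_k\ln^2(k+2))<\infty$ a.s. This gives (7). □

**Theorem 5.** *If $\sum_{k\ge1}1/(kg_k)<\infty$, then $(x^k,y^k)$ converges a.s. to a solution of (1). Moreover,*

$$\mathbb E|\theta_1(\bar x_k)+\theta_2(\bar y_k)-\theta^*|\le \frac{Cg_k}k,\qquad \mathbb E\|A\bar x_k+B\bar y_k-b\|\le\frac{C\sqrt{g_k}}k .$$

*Proof.* By (7), $x^k\to x^*$. By (6) and Proposition 2, a.s. $V_k(y^*)/\gamma_k$ converges for all $y^*$ in a countable dense subset of $Y^*$. The functions $(V_k(\cdot)/\gamma_k)^{1/2}$ are uniformly Lipschitz, so this holds for all $y^*\in Y^*$ simultaneously. In particular $\{y^k\}$ is bounded.

Fix one $y^*$. Since $\{g_k\}$ has bounded increments, $\omega_k\le C/\gamma_k$, and Proposition 2 also gives

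$$\sum_k\omega_k\left(\frac{U_{k+1}(y^*)}{\gamma_{k+1}}+R_k\right)<\infty .$$

The hypothesis forces $\gamma_k\to\infty$, so $\sum_k\omega_k=\infty$. Hence there is a subsequence along which $U_{k+1}(y^*)/\gamma_{k+1}\to0$, $R_k\to0$ and $y^{k+1}$ tends to some $y^\infty$. Along it, $D(x^{k+1},y^{k+1})\to0$ and $Ax^{k+1}+By^{k+1}-b=r^k+B\Delta y^k\to0$. Since $f$ is closed, $y^\infty\in Y^*$.

Because $By^\infty=By^*$ and $\{y^k\}$ is bounded, $U_k(y^\infty)-U_k(y^*)$ is bounded. Thus the convergent sequence $V_k(y^\infty)/\gamma_k$ has a subsequence tending to zero. It dominates $\|y^k-y^\infty\|^2$, so $y^k\to y^\infty$.

Finally, summing the expectations of (6) gives $\mathbb EV_k+\sum_{t<k}\mathbb ER_t\le Cg_k$. By convexity, $\mathbb ED(\bar x_k,\bar y_k)\le Cg_k/k$. Summing the multiplier updates gives

$$k(A\bar x_k+B\bar y_k-b)=\tfrac1{\alpha\beta}(\lambda^0-\lambda^k)+\left(1-\tfrac1\alpha\right)B(y^k-y^0),$$

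and the right side has expected norm at most $C\sqrt{g_k}$. Both bounds follow. □

For a polyhedral second block, the weight does not need to grow.

**Theorem 6.** *If $g_k\equiv g$ and $\theta_2$ and $\mathcal Y$ are polyhedral, then $(x^k,y^k)$ converges a.s. to a solution of (1).*

*Proof.* We first show that the residuals vanish. Apply Lemma 3 to $\Delta v^k$, $\Delta v^{k+1}$ and $\Delta r^k$. Here $a=A\Delta x^{k+1}$ and $s=s^{k+2}-s^{k+1}$, and $\langle s,\Delta y^{k+1}\rangle\ge0$ by (4). Young's inequality then gives

$$\|\Delta v^{k+1}\|_0^2\le\|\Delta v^k\|_0^2+2\|\Delta\lambda^k\|\|a\|+\tfrac\beta{2-\alpha}\|a\|^2\le\big(\|\Delta v^k\|_0+C\|\Delta x^{k+1}\|\big)^2 .$$

We have $\|\Delta v^t\|_0^2+t\|\Delta x^t\|^2\le CR_t$. By (7), some $j\in[k-\sqrt k,k]$ satisfies $\Delta v^j=\tilde O(k^{-1/4})$, and the Cauchy–Schwarz inequality gives $\sum_{j<t\le k}\|\Delta x^t\|=\tilde O(k^{-1/4})$. Therefore $\Delta v^k=\tilde O(k^{-1/4})$. The same bound follows for $r^k$, and then for $B(y^k-y^*)=r^k-A(x^{k+1}-x^*)$. By (4) and (7),

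$$f(y^{k})-f(y^*)\le\langle\lambda^{k},B(y^{k}-y^*)\rangle-\langle G_{2,0}\Delta y^{k-1},y^{k}-y^*\rangle\to0 .$$

Next, write $f$ as a finite maximum of affine functions on a polyhedron. Consider a pattern of active pieces and active constraints that occurs at $y^k$ for infinitely many $k$. The requirements that $y\in\operatorname{dom}f$, that this pattern be active at $y$, that $f(y)\le f(y^*)$ and that $By=By^*$ form a finite linear system. Those $y^k$ violate it by $o(1)$, so the system is consistent. By Hoffman (1952), the distance to its solution set is at most a constant times the violation.

There are finitely many patterns. Hence, for large $k$, there are points $\hat y^k\in Y^*$ with $y^k-\hat y^k\to0$ and $\partial f(y^k)\subseteq\partial f(\hat y^k)$. As $f$ is constant on $Y^*$,

$$\langle s^k,y-\hat y^k\rangle\le0\quad\forall y\in Y^*. \tag{8}$$

Let $\Pi$ be the orthogonal projector onto the span of $Y^*-Y^*$, which lies in $\ker B$. Choose $y^c$ and $\rho>0$ such that $y^c+\rho\Pi u\in Y^*$ whenever $\|u\|\le1$. By (8), $\langle\Pi s^k,\hat y^k-y^c\rangle\ge\rho\|\Pi s^k\|$. So $\langle\Pi s^k,y^k-y^c\rangle\ge\frac\rho2\|\Pi s^k\|$ for large $k$. Since $\Pi s^{k+1}=-g\Pi\Delta y^k$, we obtain

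$$\|\Pi(y^{k+1}-y^c)\|^2+\rho\|\Pi\Delta y^k\|\le\|\Pi(y^k-y^c)\|^2 .$$

Thus $\sum_k\|\Pi\Delta y^k\|<\infty$, and $\Pi y^k$ converges. Also $(I-\Pi)(y^k-y^c)=(I-\Pi)(y^k-\hat y^k)\to0$. So $y^k$ converges, and its limit lies in $Y^*$. □

**Remark 7.** (i) Theorem 5 applies when $g_k$ grows like $\ln k\,(\ln\ln k)^2$. Convergence of the iterates then costs a factor $(\ln\ln k)^2$ in the objective bound $O(\ln k/k)$ of Hu *et al.* (2024).

(ii) Theorem 6 covers $\ell_1$ and fused $\ell_1$ penalties with an arbitrary matrix $B$. Its last step adapts the classical finite-length argument for sequences that are Fejér monotone with respect to a ball (Bauschke and Combettes, 2017, Chapter 5).

### 3.2 Divergence of the iterates

We now consider problems in which the curvature of $\theta_2$ may vary along $Y^*$. From here on we add the following hypotheses.

**Assumption B.**

(i) $\mathcal X=\mathbb R^{n_1}$, $y=(z,p)$ and $\mathcal Y=\mathbb R^n\times P$, where $P\subseteq\mathbb R^m$ is closed and convex with nonempty interior. Moreover, $B=(B_1,0)$ with $B_1$ invertible, and $Y^*=\{z^*\}\times P$.

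(ii) $\theta_1$ is $C^3$ near $x^*$, and $\theta_2$ is $C^4$ near $\mathcal Y$. The matrix $\nabla^2_{zz}\theta_2$ is bounded on $\mathcal Y$. The derivatives of $\theta_2$ up to order four are bounded on $\{\|z-z^*\|\le1\}\times P$.

(iii) For all $x$,
$$\mathbb E\exp\big(\|G(x,\xi)-\nabla\theta_1(x)\|^2/\sigma^2\big)\le e,\qquad \mathbb E\|G(x,\xi)-G(x^*,\xi)\|^2\le C\|x-x^*\|^2 .$$
The covariance $\Gamma$ of $\zeta^k:=G(x^*,\xi^k)-\nabla\theta_1(x^*)$ is positive definite.

Translate the variables, and subtract $\langle\lambda^*,Ax\rangle$ from $\theta_1$ and $\langle\lambda^*,By\rangle$ from $\theta_2$. This only translates the iterates, so we may assume that $x^*,z^*,\lambda^*$ and $b$ vanish. Then $\theta_2(0,p)$ is constant on $P$, and $\nabla\theta_2(0,p)$ and $\nabla^2_{pz}\theta_2(0,p)$ vanish there.

The constraint reads $z=Jx$ with $J=-B_1^{-1}A$. Define the reduced Hessian and two related objects by

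$$H(p)=\nabla^2\theta_1(0)+J^T\nabla^2_{zz}\theta_2(0,p)J,\qquad S(p)=H(p)-\tfrac\mu2I,\qquad q(x,p)=x^TS(p)x .$$

Then $S(p)\succeq\frac\mu2I$, and $S$ and its first two derivatives are bounded on $P$. The function $q$ is jointly convex. Indeed, the part of it that comes from $\theta_2$ is the limit, as $\varepsilon\to0$, of the convex functions $2\varepsilon^{-2}(\theta_2(\varepsilon Jx,p)-\theta_2(0,p))$.

Let $\eta_k=1/\tau_k$ and $S_k=S(p^k)$, and fix $k_0$ with $\eta_{k_0}\sup_P\|S\|\le1$. We compare $\sqrt{\tau_k}\,x^k$ with the auxiliary sequence defined by $Z^k=0$ for $k\le k_0$ and

$$Z^{k+1}=(I-\eta_kS_k)Z^k-\sqrt{\eta_k}\,\zeta^k\quad(k\ge k_0). \tag{9}$$

**Lemma 8.** *With $\kappa=\mu/(32\sigma^2)$, we have $\sup_k\mathbb E\exp(\kappa\|Z^k\|^2)<\infty$.*

*Proof.* Jensen's inequality gives $\mathbb E\exp(t\|\zeta^k\|^2)\le e^{t\sigma^2}$ for $0\le t\le\sigma^{-2}$. It follows that

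$$\mathbb E\exp\langle a,\zeta^k\rangle\le\exp(\sigma^2\|a\|^2)\quad\forall a. \tag{10}$$

To see this, use $e^t\le t+e^{t^2}$ if $\sigma\|a\|\le1$, and $2\langle a,\zeta\rangle\le\sigma^2\|a\|^2+\|\zeta\|^2/\sigma^2$ otherwise. Now expand $\|Z^{k+1}\|^2$ and use $\|I-\eta_kS_k\|^2\le1-\mu\eta_k/2$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[e^{\kappa\|Z^{k+1}\|^2}\mid\mathcal F_k\big]\le\exp\big(\kappa(1-\mu\eta_k/2)(1+8\kappa\sigma^2\eta_k)\|Z^k\|^2+\kappa\sigma^2\eta_k\big).$$

By Jensen's inequality, $a_k=\ln\mathbb Ee^{\kappa\|Z^k\|^2}$ satisfies $a_{k+1}\le(1-\mu\eta_k/4)a_k+\mu\eta_k/32$. Hence $a_k\le1/8$. □

The next lemma eliminates $z^k$ and $\lambda^k$, and with them $\alpha$ and $\beta$.

**Lemma 9.** *Almost surely, $z^k\to0$, $Z^k=\tilde O(1)$, and*

$$p^{k+1}=\Pi_P\big(p^k-g_k^{-1}\nabla_p\theta_2(y^{k+1})\big),\qquad\nabla_p\theta_2(y^{k+1})=\tfrac{\eta_k}2\nabla_pq(Z^k,p^k)+O(k^{-6/5}). \tag{11}$$

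*Proof.* The $p$-component of (4) is the first equation in (11). The $z$-component is

$$\nabla_z\theta_2(y^{k+1})=B_1^T\lambda^{k+1}-(g_kI-\beta B_1^TB_1)\Delta z^k. \tag{12}$$

Since $\mathcal X=\mathbb R^{n_1}$, condition (3) becomes

$$\tau_k\Delta x^k=-\nabla\theta_1(x^k)-\delta^k+A^T\big(\lambda^k-\beta B_1(z^k-Jx^k)\big). \tag{13}$$

The Borel–Cantelli lemma shows that $\delta^k$ and $\zeta^k$ are $\tilde O(1)$. By (7) and (13), $\Delta x^k=\tilde O(1/k)$.

We first show that $(z^k,\lambda^k)$ tracks a function of $(x^k,p^k)$. Put

$$\hat\lambda^k=B_1^{-T}\nabla_z\theta_2(Jx^k,p^k),\qquad d_k=\big\|\big((z^k-Jx^k,0),\ \lambda^k-\hat\lambda^k\big)\big\|_k .$$

Apply Lemma 3 with $r=r^k=B_1(z^k-Jx^{k+1})$ and

$$v=\big((z^k-Jx^{k+1},0),\lambda^k-\hat\lambda^{k+1}\big),\qquad v^+=\big((z^{k+1}-Jx^{k+1},0),\lambda^{k+1}-\hat\lambda^{k+1}\big).$$

Then $a=0$. By (12) and the monotonicity of $\nabla_z\theta_2(\cdot,p^{k+1})$, we have $\langle s,y^+\rangle\ge0$. Thus

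$$\|v^+\|_k^2+c\big(\|r^k\|^2+\|\Delta z^k\|^2\big)\le\|v\|_k^2 .$$

On the other hand, $z^{k+1}-Jx^{k+1}=B_1^{-1}r^k+\Delta z^k$. Together with (12) and the bound on $\nabla_{zz}^2\theta_2$, this yields $\|v^+\|_k^2\le Cg_k^2(\|r^k\|^2+\|\Delta z^k\|^2)$. Also $\|\cdot\|_{k+1}\le(1+\tilde O(1/k))\|\cdot\|_k$, and $\|\nabla^2_{pz}\theta_2(z,p)\|\le C\|z\|$ for $\|z\|\le1$. Hence, for large $k$,

$$d_{k+1}\le(1-cg_k^{-2})\,d_k+C\sqrt{g_k}\,\big(\|\Delta x^k\|+\|x^k\|\|\Delta p^k\|\big). \tag{14}$$

Since $g_k=\tilde O(1)$, induction shows that a last term of size $\tilde O(k^{-\rho})$ in (14) gives $d_k=\tilde O(k^{-\rho})$. By (7) this applies with $\rho=1/2$, so $z^k=\tilde O(k^{-1/2})$. Taylor's formula gives, uniformly for $\|z\|\le1$ and $p\in P$,

$$\nabla_p\theta_2(z,p)=\tfrac12\nabla_p\big(z^T\nabla^2_{zz}\theta_2(0,p)z\big)+O(\|z\|^3). \tag{15}$$

Therefore $\Delta p^k=\tilde O(1/k)$, and a second use of (14) gives $d_k=\tilde O(1/k)$.

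Equation (13) now reads $\tau_k\Delta x^k=-H(p^k)x^k-\delta^k+\tilde O(1/k)$. Since $\sqrt{\tau_{k+1}/\tau_k}=1+\mu\eta_k/2+O(k^{-2})$, the vector $X^k=\sqrt{\tau_k}\,x^k=\tilde O(1)$ satisfies

$$X^{k+1}=(I-\eta_kS_k)X^k-\sqrt{\eta_k}\,\delta^k+\tilde O(k^{-3/2}).$$

The martingale differences $m_k=\sqrt{\eta_k}(\delta^k-\zeta^k)$ have conditional variances $\tilde O(k^{-2})$. So $\sum_kk^{1/4}m_k$ converges, and summation by parts gives $T_k:=\sum_{t\ge k}m_t=O(k^{-1/4})$. The vector $e^k=X^k-Z^k-T_k$ satisfies

$$e^{k+1}=(I-\eta_kS_k)e^k-\eta_kS_kT_k+\tilde O(k^{-3/2}).$$

Thus $\|e^{k+1}\|\le(1-\mu\eta_k/2)\|e^k\|+O(k^{-5/4})$. As $k\mu\eta_k/2\to1/2>1/4$, we get $e^k=O(k^{-1/4})$.

It follows that $Z^k=\tilde O(1)$ and $z^{k+1}=\sqrt{\eta_k}\,(JZ^k+O(k^{-1/4}))$. Substituting this and $\Delta p^k=\tilde O(1/k)$ into (15) proves (11). □

We can now show that the condition of Theorem 5 is sharp.

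**Theorem 10.** *Consider the problem*

$$\min\Big\{\frac{x^2}2+\frac{z^2}{2p}\ \Big|\ x-z=0,\ p\ge1\Big\}$$

*with $\mu=L=1$ and $G(x,\xi)=x+\xi$, where $\xi$ is a uniform random sign. If $\sum_{k\ge1}1/(kg_k)=\infty$, then $p^k\to\infty$ and $\bar p_k\to\infty$ a.s., for every starting point and all admissible $\alpha,\beta,M$. Hence, under (2), almost sure convergence on all problems satisfying Assumption A is equivalent to $\sum_{k\ge1}1/(kg_k)<\infty$.*

*Proof.* Assumptions A and B hold, with $S(p)=\frac12+\frac1p$. Since $\nabla_p\theta_2\le0$, the sequence $p^k$ is nondecreasing, and (11) gives

$$\Delta p^k=\frac{\eta_k}{2g_k}\Big(\frac{Z^k}{p^k}\Big)^2+O(k^{-6/5}).$$

On the event $E=\{\sup_kp^k<\infty\}$ we therefore have $\sum_k\eta_k(Z^k)^2/g_k<\infty$. By (9),

$$\sum_{k=k_0}^{K}\frac{(Z^{k+1})^2-(Z^k)^2}{g_k}\ge\sum_{k=k_0}^K\frac{\eta_k}{g_k}-3\sum_{k=k_0}^K\frac{\eta_k(Z^k)^2}{g_k}-2\sum_{k=k_0}^K\frac{\sqrt{\eta_k}(1-\eta_kS_k)Z^k\xi^k}{g_k}.$$

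On $E$ the last sum converges a.s., since its conditional variances are summable. So the right side tends to infinity on $E$.

Summation by parts writes the left side as a nonnegative combination of the $(Z^k)^2$ with total weight $1/g_{k_0}$. By Lemma 8 its expectation is bounded. Fatou's lemma gives $\Pr(E)=0$. □

For the rest of the paper $P$ is compact. By (11), uniformly in $p^\circ\in P$,

$$\|p^{k+1}-p^\circ\|^2\le\|p^k-p^\circ\|^2-\frac{\eta_k}{g_k}\langle\nabla_pq(Z^k,p^k),p^k-p^\circ\rangle+O(k^{-6/5}), \tag{16}$$

$$\|\Delta p^k\|\le C\eta_k\|Z^k\|^2/g_k+O(k^{-6/5}). \tag{17}$$

We measure time by $t_k=\sum_{i<k}\eta_i$ and put $N(t)=\min\{k:t_k\ge t\}$. The sequence $t_k-\mu^{-1}\ln k$ converges. Together with (2), this shows that as $t\to\infty$,

$$\ln\ln N(t)\sim\ln t,\qquad \frac{N(t)}{N(t+T)}\to e^{-\mu T}\ \text{ for fixed }T,\qquad \frac{g_{N(t+\ell)}}{g_{N(t)}}\to1\ \text{ if }\ell=o(t). \tag{18}$$

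By (17), the noise moves $p^k$ appreciably in bounded time only when $\|Z^k\|^2$ reaches the order of $g_k$. The next lemma, in the spirit of the law of the iterated logarithm of Strassen (1964), shows that every excursion of this size recurs.

**Lemma 11.** *Suppose that $g_k=o(\ln\ln k)$. Let $T$ be a positive integer, let $\varphi:[0,T]\to\mathbb R^{n_1}$ be Lipschitz, and let $\varepsilon>0$. Almost surely, there are infinitely many integers $j$ such that*

$$\big\|Z^k/\sqrt{g_{N(j)}}-\varphi(t_k-j)\big\|\le\varepsilon\quad\text{whenever } j\le t_k\le j+T. \tag{19}$$

*Proof.* Fix $\rho>0$, let $j$ be large, and write $g=g_{N(j)}$. Condition on $\mathcal F_{N(j-1)}$ and suppose that $\|Z^{N(j-1)}\|\le\rho$. Define $\psi(t)=\sqrt g\,\varphi(t-j)$ on $[j,j+T]$, and extend it affinely to $[j-1,j]$ so that $\psi(j-1)=Z^{N(j-1)}$. The supremum norm and the Lipschitz constant of $\psi$ are at most $K\sqrt g$, where $K$ depends only on $\rho$, $\varphi$ and $g_0$.

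Let $h=1/\lceil\nu g\rceil$, where $\nu$ does not depend on $j$ and is so large that

$$K\sqrt g\,h\le\sqrt h,\qquad 2h\sup_P\|S\|\,(K\sqrt g+5\sqrt h)\le\tfrac12\sqrt h,\qquad 6\sqrt h\le\varepsilon\sqrt g. \tag{20}$$

For $0\le i\le(T+1)/h$, put $u_i=j-1+ih$ and $k_i'=N(u_i)$. Call $i$ *good* if $\|Z^{k_i'}-\psi(u_i)\|\le\sqrt h$. The index $0$ is good.

If $i$ is good, then $d=(\psi(u_{i+1})-Z^{k_i'})/\sqrt h$ has norm at most $2$. Consider the walk $W_k=-\sum_{t=k_i'}^{k-1}\sqrt{\eta_t/h}\,\zeta^t$ and the event

$$\max_{k_i'\le k\le k_{i+1}'}\|W_k\|\le3,\qquad\|W_{k_{i+1}'}-d\|\le\tfrac12. \tag{21}$$

The walk is independent of $\mathcal F_{k_i'}$. As $j\to\infty$, its weights $\eta_t/h$ tend to zero and their sum tends to one, uniformly in $i$. By the invariance principle for Lindeberg arrays (Prokhorov, 1956), its polygonal interpolation converges in law to Brownian motion on $[0,1]$ with covariance $\Gamma\succ0$. Using a finite $\frac14$-net for $d$, we see that (21) has conditional probability at least some $c_0>0$ for all large $j$.

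On (21) we have $\|Z^k-\psi(u_i)\|\le5\sqrt h$ for $k_i'\le k\le k_{i+1}'$. This follows by induction from

$$Z^k=Z^{k_i'}+\sqrt h\,W_k-\sum_{t=k_i'}^{k-1}\eta_tS_tZ^t,$$

since by (20) the last sum has norm at most $\frac12\sqrt h$. The same identity shows that $i+1$ is good.

If (21) holds at every step, then $\|Z^k-\psi(t_k)\|\le6\sqrt h$ throughout, which gives (19). By (18), $g=o(\ln j)$. So the conditional probability of (19) is at least $c_0^{(T+1)/h}\ge j^{-1/2}$ for $j\ge j_0(\rho)$.

Now let $j$ run through the multiples of $T+1$, so that the intervals $[j-1,j+T]$ do not overlap. By Lemma 8 and Fatou's lemma, the running averages of $\|Z^{N(j-1)}\|^2$ a.s. have a finite lower limit. Hence, for some integer $\rho$ and infinitely many $l$, at least half of the first $l$ values of $j$ satisfy $\|Z^{N(j-1)}\|\le\rho$. The conditional probabilities of (19) therefore have an infinite sum, and Lévy's Borel–Cantelli lemma applies. □

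For $Q\succeq0$, define

$$P_Q=\arg\min_{p\in P}\operatorname{tr}(QH(p)),\qquad P_\flat=\{p\in P\mid H(p)\preceq H(p')\ \ \forall p'\in P\}.$$

Thus $P_\flat=\bigcap_QP_Q$ describes the solutions that are flattest in all directions at once. It may be empty.

**Theorem 12.** *Let Assumption B hold with $P$ compact, and let $g_k=o(\ln\ln k)$. Then the following statements hold almost surely.*

*(i) For every $Q\succeq0$, both $\{p^k\}$ and $\{\bar p_k\}$ have a cluster point in $P_Q$.*

*(ii) If $P_\flat=\emptyset$, neither $\{y^k\}$ nor $\{\bar y_k\}$ converges.*

*(iii) If $P_\flat\ne\emptyset$, then $y^k$ converges to a point of $\{z^*\}\times P_\flat$.*

*Proof.* Fix $Q=\sum_{i=1}^{n_1}a_ia_i^T$ and $p^\circ\in P_Q$. The function $F(p)=\operatorname{tr}(Q(S(p)-S(p^\circ)))$ is convex and nonnegative on $P$. Apply Lemma 11 with $\varepsilon=T^{-2}$ and

$$\varphi(t)=\sqrt2\,T\sum_{i=1}^{n_1}a_i\cos(2\pi iT^5t).$$

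The mean of the outer product of $\varphi$ with itself over each period, of length $T^{-5}$, is $T^2Q$. In what follows, $j$ satisfies (19), sums run over $j\le t_k<j+T$, the symbol $o(1)$ refers to $j\to\infty$, and $C$ does not depend on $T$.

Summing (16) and using the convexity of $q$ gives

$$\sum\frac{\eta_k}{g_k}\big(q(Z^k,p^k)-q(Z^k,p^\circ)\big)\le(\operatorname{diam}P)^2+o(1).$$

By (18) and (19), replacing $Z^k/\sqrt{g_k}$ by $\varphi(t_k-j)$ changes the left side by at most $CT^2\varepsilon+o(1)=C+o(1)$.

By (17), $p^k$ moves by at most $CT^{-3}+o(1)$ within one period. Freezing $p^k$ on each period therefore changes the sum by at most $CT\cdot T^2\cdot T^{-3}+o(1)=C+o(1)$. We evaluate the resulting Riemann sums and then undo the freezing, at the same cost. This yields

$$T^2\sum\eta_kF(p^k)\le C+o(1). \tag{22}$$

Since $\sum\eta_k\to T$, we get $\liminf_kF(p^k)\le CT^{-3}$. For $K=N(j+T)-1$, convexity, (18) and (22) give

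$$F(\bar p_K)\le\frac{CN(j)}K+\frac{\tau_K}K\sum\eta_kF(p^k)\le Ce^{-\mu T}+CT^{-2}+o(1).$$

As $T$ is arbitrary, $\liminf_kF(p^k)=\liminf_kF(\bar p_k)=0$ a.s. This holds simultaneously for a countable dense set of matrices $Q$. It extends to all $Q$, because $F$ depends continuously on $Q$ in the supremum norm. Compactness of $P$ now gives (i).

By (i), a limit of either sequence would lie in every $P_Q$. This proves (ii).

If $P_\flat\neq\emptyset$, then $P_I=P_\flat$, so $\{p^k\}$ has a cluster point $p^\circ\in P_\flat$. For this point, the inner product in (16) is at least $q(Z^k,p^k)-q(Z^k,p^\circ)\ge0$. Hence $\|p^k-p^\circ\|$ converges, and its limit must be zero. This proves (iii). □

### 3.3 Selection of a solution

When $g_k$ grows faster than $\ln\ln k$, single excursions of $Z^k$ become too small to move $p^k$, and only their average matters. The proof follows the averaging principle of two-time-scale stochastic approximation (Borkar, 2008), with blocks chosen to reach the threshold.

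**Theorem 13.** *Let Assumption B hold with $P$ compact. Suppose that $g_k/\ln\ln k\to\infty$, that $\sum_{k\ge1}1/(kg_k)=\infty$, and that $\Gamma$ commutes with every $H(p)$. Then*

$$\Psi(p)=\operatorname{tr}\Big(\Gamma\ln\big(H(p)-\tfrac\mu2I\big)\Big)$$

*is convex on $P$, and $\operatorname{dist}(p^k,\arg\min_P\Psi)\to0$ a.s. In particular, if $\Gamma$ is a multiple of the identity, $p^k$ approaches the minimizers of $\ln\det(H(p)-\frac\mu2I)$.*

*Proof.* Each eigenspace $E$ of $\Gamma$ is invariant under $S(p)$, and $\Psi$ is a positive combination of the functions $\ln\det(S(p)|_E)$. The integral $\int_Ee^{-q(x,p)}dx$ is a constant multiple of $\det(S(p)|_E)^{-1/2}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is convex.

For integers $j\ge2$, put $\ell_j=\lceil\min\{g_{N(j)}\ln j,\ j\}^{1/2}\rceil$. By (18),

$$\ln j=o(\ell_j),\qquad\ell_j=o(j),\qquad a_j:=\ell_j/g_{N(j)}\to0 .$$

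Below, sums over $k$ run over the block $N(j)\le k<N(j+\ell_j)$. We first determine the matrix $\Lambda_j=\ell_j^{-1}\sum\eta_kZ^k(Z^k)^T$. By (9), with $Y_k=Z^k(Z^k)^T$,

$$Y_{k+1}-Y_k=\eta_k\big(\zeta^k(\zeta^k)^T-S_kY_k-Y_kS_k\big)-\sqrt{\eta_k}\big(Z^k(\zeta^k)^T+\zeta^k(Z^k)^T\big)+\tilde O(k^{-3/2}). \tag{23}$$

We sum (23) over the block. Lemma 8 and the Borel–Cantelli lemma give $\|Z^{N(j)}\|^2=O(\ln j)$, so the left side contributes $o(\ell_j)$. The series with terms $\eta_k(\zeta^k(\zeta^k)^T-\Gamma)$ converges a.s., since its variances are summable.

Let $M_j$ be an entry of $\sum\sqrt{\eta_k}Z^k(\zeta^k)^T$. By (10), for every real $u$,

$$\mathbb E\exp\big(uM_j-u^2\sigma^2\ell_j\operatorname{tr}\Lambda_j\big)\le1 .$$

Take $u=\pm(\ln j/\ell_j)^{1/2}$. By Markov's inequality, $|M_j|\le|u|\ell_j(2+\sigma^2\operatorname{tr}\Lambda_j)$ except with probability $2j^{-2}$. The Borel–Cantelli lemma therefore gives

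$$\frac1{\ell_j}\sum\eta_k(S_kY_k+Y_kS_k)=\Gamma+o(1+\operatorname{tr}\Lambda_j). \tag{24}$$

Taking traces and using $S_k\succeq\frac\mu2I$ shows that $\operatorname{tr}\Lambda_j=O(1)$. By (17), $p^k$ then stays within $o(1)$ of $p:=p^{N(j)}$ throughout the block. So (24) becomes $S(p)\Lambda_j+\Lambda_jS(p)=\Gamma+o(1)$. The map $\Lambda\mapsto S(p)\Lambda+\Lambda S(p)$ has a uniformly bounded inverse, and $\Gamma$ commutes with $S(p)$. Hence

$$\Lambda_j=\tfrac12\Gamma S(p)^{-1}+o(1).$$

The partial derivatives of $\Psi$ are $\operatorname{tr}(\Gamma S^{-1}\partial_iS)$. Sum (16) over the block, and use (18) and $N(j)^{-1/5}=o(a_j)$. Uniformly in $p^\circ\in P$, we obtain

$$\|p^{N(j+\ell_j)}-p^\circ\|^2\le\|p-p^\circ\|^2-\tfrac{a_j}2\big(\langle\nabla\Psi(p),p-p^\circ\rangle-o(1)\big).$$

Let $d(\cdot)$ be the distance to $\arg\min_P\Psi$, and let $p^\circ$ be the minimizer nearest to $p$. By convexity,

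$$d(p^{N(j+\ell_j)})^2\le d(p^{N(j)})^2-\tfrac{a_j}2\big(\Psi(p^{N(j)})-\min_P\Psi-o(1)\big).$$

Apply this along consecutive blocks, $j\mapsto j+\ell_j$. The corresponding $a_j$ have an infinite sum, because $a_j\sim\sum\eta_k/g_k$. Fix $\varepsilon>0$. Every late block that starts with $d\ge\varepsilon$ decreases $d^2$ by at least a fixed multiple of $a_j$. So infinitely many blocks start with $d<\varepsilon$. Since $p^k$ moves by $o(1)$ within each block, $\limsup_kd(p^k)\le\varepsilon$. □

One family of examples shows both behaviors, and shows that the scale $\ln\ln k$ is sharp.

**Corollary 14.** *Let $P\subset\mathbb R^m$ be any compact convex set with nonempty interior. Let $\pi_0,\dots,\pi_m$ be the barycentric coordinates of a simplex that contains $P$ in its interior. Consider*

$$\min\Big\{\frac12\|x\|^2+\sum_{i=0}^m\frac{z_i^2}{2\pi_i(p)}\ \Big|\ x-z=0,\ p\in P\Big\}$$

*with $\mu=L=1$ and $G(x,\xi)=x+\xi$, where $\xi$ is a vector of independent uniform signs. For every starting point and all admissible $\alpha,\beta,M$, the following hold a.s.*

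*(i) If $g_k=o(\ln\ln k)$, the set of cluster points of each of $\{y^k\}$ and $\{\bar y_k\}$ is the whole solution set $\{0\}\times P$.*

*(ii) If $g_k/\ln\ln k\to\infty$, then $y^k$ converges. If in addition $\sum_{k\ge1}1/(kg_k)=\infty$, the limit of $p^k$ is the unique minimizer over $P$ of $\sum_i\ln(\frac12+1/\pi_i(p))$.*

*Proof.* Assumptions A and B hold with $\Gamma=I$ and $H(p)=I+\operatorname{diag}(1/\pi_i(p))$. Given $p^\circ\in P$, take $Q=\operatorname{diag}(\pi_i(p^\circ)^2)$. By the Cauchy–Schwarz inequality, $\sum_i\pi_i(p^\circ)^2/\pi_i(p)\ge1$, with equality only at $p=p^\circ$. So $P_Q=\{p^\circ\}$, and (i) follows from Theorem 12(i) and $z^k\to0$.

Part (ii) follows from Theorems 5 and 13, since $t\mapsto\ln(\frac12+\frac1t)$ is strictly convex for $t>0$. □

**Remark 15.** (i) The second term in Corollary 14 is a variational representation of half a squared norm, of the kind used in structured sparsity (Micchelli *et al.*, 2013).

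(ii) The wandering takes place on the time scale $\ln k$. It cannot be seen in the usual optimality measures, since by (7) the objective error and the constraint violation of the ergodic iterates are still $\tilde O(1/k)$.

(iii) The solution set selected in Theorem 13 does not depend on the starting point, the penalty $\beta$ or the acceleration factor $\alpha$.

## 4. Conclusion

With a constant proximal weight, the rank condition on $B$ can be dropped for polyhedral second blocks, but not in general. Among slowly growing weights, $\sum_k1/(kg_k)<\infty$ is necessary and sufficient for the iterates of SLG-ADMM to converge on every problem with a strongly convex first block. On the smooth class of Assumption B, the scale $\ln\ln k$ separates wandering from selection. We have not settled the case in which $g_k$ is exactly of order $\ln\ln k$, or the intermediate range when the noise covariance does not commute with the reduced Hessians.
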